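# A Short Proof of Global Optimality for Stereo Instantaneous Source Separation via Local Gaussian Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Gaussian modeling separates a mixture by fitting one variance per source to the empirical covariance in each time-frequency bin. For two channels and a known real mixing matrix with pairwise independent columns, Vincent, Arberet and Gribonval showed that a non-iterative search over triplets and pairs of sources finds the maximum likelihood variances. We give a simpler proof based on one elementary inequality. The normalized model covariances fill a convex polygon. Either the normalized real part of the empirical covariance lies in this polygon and three sources fit it exactly, or a side separates it from the polygon and gives the optimal pair. A change of variables also shows that every local optimum is global. Singular empirical covariances are covered whenever the likelihood is bounded, provided that pairs are then ranked by a determinant instead of a correlation.

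## 1 Introduction

A stereo instantaneous mixture of $J\ge3$ sources is described in each time-frequency bin by

$$x=As, \tag{1}$$

where $s\in\mathbb C^J$ contains the source coefficients and $A$ is a real $2\times J$ matrix. Throughout this paper, $A$ is known and no two of its columns $A_j$ are linearly dependent. Since (1) does not determine $s$, a source model is needed. The Statistically Sparse Decomposition Principle (SSDP) of Xiao, Xie and Fu [1] retains the two sources whose estimates are least correlated. Vincent, Arberet and Gribonval [2] instead give every source a Gaussian distribution with a free local variance, as Pham and Cardoso [3] did for determined mixtures. They estimate these variances by Maximum Likelihood (ML).

Likelihoods of this kind can have several local maxima in general [4]. The main result of [2] is that the stereo problem can nevertheless be solved exactly: one looks for three sources that reproduce the real part of the empirical covariance, and applies the SSDP if there are none. The proof in [2] is the only one we know of. It differentiates the criterion, first for pairs and then in general, factors a $3\times3$ determinant to analyze the stationary points, and handles large supports and nonuniqueness by two null space constructions. The existence of a minimum is left implicit.

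We replace these steps by a lower bound on the criterion and a point that attains it. The bound is the bivariate case of the known solution of Gaussian ML estimation under sign constraints ([5], [6, Proposition 2.2]), and we prove it by a single identity. Our contribution is the observation that a suitable basis always reduces the problem with $J$ sources to this case. The reduction to the real part and the use of two columns of $A$ as a basis come from [2].

Section 2 defines the criterion and Section 3 proves the bound. Section 4 describes all the minima and deduces the optimality of the algorithm. Section 5 concludes.

## 2 Local Gaussian criterion

Fix a bin, and let $\widehat R$ be the empirical mixture covariance around it. This may be any Hermitian positive semidefinite $2\times2$ matrix. Its real part $S=\Re(\widehat R)$ is symmetric and positive semidefinite. Source variances $v\ge0$ give the model covariance

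$$R(v)=\sum_{j=1}^J v_jA_jA_j^T. \tag{2}$$

This matrix is invertible exactly when $v$ belongs to the convex set $V$ of nonnegative vectors with at least two nonzero entries. ML estimation consists of minimizing $L(R(v))$ over $V$, where

$$L(R)=\operatorname{tr}(R^{-1}\widehat R)+\log\det R=\operatorname{tr}(R^{-1}S)+\log\det R. \tag{3}$$

The second equality holds because $R^{-1}$ is symmetric and the imaginary part of $\widehat R$ is antisymmetric. For invertible $\widehat R$, the Kullback-Leibler criterion of [2] is $\frac12(L-\log\det\widehat R)-1$, so it has the same local and global minima.

We assume from now on that

$$S\neq cA_jA_j^T\quad\text{for all } j \text{ and all } c\ge0. \tag{H}$$

This holds whenever $\widehat R$ is invertible, since $S$ is then positive definite. It excludes only problems without a solution. Indeed, if $S=cA_jA_j^T$, then taking $v_j=1$, $v_k\to0$ for some $k\ne j$, and all other entries zero sends $L$ to $-\infty$.

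For a pair of distinct sources, let $A_{jk}=(A_j\ A_k)$ and $C=A_{jk}^{-1}\widehat RA_{jk}^{-T}$. The diagonal of $C$ is that of the positive semidefinite matrix $A_{jk}^{-1}SA_{jk}^{-T}$. Its entries are positive, since a zero would make $S$ a multiple of $A_jA_j^T$ or $A_kA_k^T$. We denote by $v^{jk}\in V$ the vector with entries $C_{11}$ and $C_{22}$ at positions $j$ and $k$, and zeros elsewhere. The SSDP selects a pair minimizing

$$\rho_{jk}=\frac{|C_{12}|}{\sqrt{C_{11}C_{22}}}. \tag{4}$$

## 3 Lower bound under a sign condition

If the model correlation and the observed correlation have opposite signs in some basis, then the model does better with no correlation at all. The following lemma makes this precise.

**Lemma 1.** *Let $T$ be a real invertible $2\times2$ matrix, and write $M'=T^{-1}MT^{-T}$ for any matrix $M$. Suppose that $S'$ has positive diagonal entries $d_1,d_2$, and set $D=T\operatorname{Diag}(d_1,d_2)T^T$. Then every real positive definite $R$ with $R'_{12}S'_{12}\le0$ satisfies*

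$$L(R)\ge2+\log\det D,$$

*with equality if and only if $R=D$.*

*Proof.* Let $P=(R')^{-1}$. Since $L(R)=\operatorname{tr}(PS')-\log\det P+\log\det(TT^T)$, we have

$$L(R)-2-\log\det D=\sum_{i=1}^2\big[P_{ii}d_i-1-\log(P_{ii}d_i)\big]+\log\frac{P_{11}P_{22}}{P_{11}P_{22}-P_{12}^2}+2P_{12}S'_{12}. \tag{5}$$

Every term on the right is nonnegative, because $\log t\le t-1$ and $P_{12}=-R'_{12}/\det R'$. They all vanish if and only if $P_{11}d_1=P_{22}d_2=1$ and $P_{12}=0$, that is, $R=D$. ∎

We use two choices of basis.

*Exact fit.* If $S$ is positive definite, take $T$ such that $TT^T=S$. Then $S'_{12}=0$ and $D=S$, so every real positive definite $R$ satisfies

$$L(R)\ge L(S),\quad\text{with equality if and only if }R=S. \tag{6}$$

*Pair of sources.* If $T=A_{jk}$, then $D=R(v^{jk})$. For $v$ supported on $\{j,k\}$ we have $R(v)'_{12}=0$, so $v^{jk}$ is the best such vector. The equality case of the lemma and the identity $\det C=(1-\rho_{jk}^2)C_{11}C_{22}$ give

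$$L(R(v^{jk}))=2+\log\det R(v^{jk}),\qquad \det\widehat R=(1-\rho_{jk}^2)\det R(v^{jk}). \tag{7}$$

Hence the best pairs are those minimizing $\det R(v^{jk})$. For invertible $\widehat R$, they are exactly the pairs selected by the SSDP.

## 4 Global minimization via the source polygon

The real symmetric $2\times2$ matrices of unit trace form a plane. In this plane, the matrices

$$aa^T=\frac12\begin{pmatrix}1+\cos2\theta&\sin2\theta\\ \sin2\theta&1-\cos2\theta\end{pmatrix},\qquad a=(\cos\theta,\sin\theta)^T,$$

form a circle. The matrices $A_jA_j^T/\|A_j\|^2$ are $J$ distinct points of this circle. They are therefore the vertices of a convex polygon $\Pi$, and no three of them are collinear. We call two sources *adjacent* if their vertices are joined by a side.

By (H), $\operatorname{tr}S>0$. By (2), the equation $R(v)=S$ has a nonnegative solution supported in a given set of sources if and only if $S/\operatorname{tr}S$ lies in the convex hull of their vertices.

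**Theorem 1.** *Under (H), the criterion $L(R(v))$ attains its minimum over $V$, and the following statements hold.*

*(a) If $R(v)=S$ has a nonnegative solution, then the global minima are exactly these solutions. For every source $m$, one of them is supported in a triplet containing $m$.*

*(b) Otherwise, the global minimum is unique and equals $v^{jk}$ for some adjacent sources $j,k$.*

*(c) Every local minimum is global.*

*Proof.* (a) By (H), all nonnegative solutions belong to $V$. Thus $S$ is positive definite, and (6) gives the first claim. The diagonals from vertex $m$ cut $\Pi$ into triangles. One of them contains $S/\operatorname{tr}S$, which gives the second claim.

(b) The point $S/\operatorname{tr}S$ lies outside $\Pi$, so the line through some side $jk$ separates it from $\Pi$. Take $T=A_{jk}$. The nonzero linear form $M\mapsto M'_{12}$ vanishes at $A_jA_j^T$ and $A_kA_k^T$, so this line has equation $M'_{12}=0$. Separation therefore gives

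$$R(v)'_{12}\,S'_{12}\le0\quad\text{for all }v\in V.$$

By Lemma 1, the global minima are the solutions of $R(v)=R(v^{jk})$. All other vertices lie strictly on one side of the line, so any such $v$ is supported on $\{j,k\}$. It thus equals $v^{jk}$.

(c) Set $u=v/\det R(v)$. Then $\det R(u)=1/\det R(v)$, so $v\mapsto u$ is a continuous involution of $V$ and hence a homeomorphism. The adjugate is linear on $2\times2$ matrices, which gives $R(v)^{-1}=\operatorname{adj}R(u)$ and

$$L(R(v))=\operatorname{tr}\big(S\operatorname{adj}R(u)\big)-\log\det R(u). \tag{8}$$

The first term is linear in $u$, and $\log\det$ is concave on positive definite matrices [7, Section 3.1.5]. So (8) is a convex function of $u$ on the convex set $V$, and its local minima are global. ∎

The triangulation in (a) is the usual argument for Carathéodory's theorem in a polygon. Part (c) adapts the classical convexity of $L$ in $R^{-1}$, which has been used for other structured covariances, e.g. in [8, 9]. It is not needed for the optimality of the algorithm below.

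The structural results of [2, Lemmas 2 and 4] follow at once, without the hypothesis $A\ge0$ made there for nonuniqueness.

**Corollary 1.** *Under (H), a local minimum with at least three nonzero entries is global and satisfies $R(v)=S$. There is always a global minimum with at most three nonzero entries. If $J\ge4$ and some global minimum has exactly three, then there are several with at most three.*

*Proof.* Such a local minimum is global by (c), and its support rules out case (b). The second claim is contained in (a) and (b). For the last claim, apply (a) with $m$ outside the support of the given minimum. A triplet containing $m$ cannot contain that support, so the resulting minimum is different. ∎

We can now state the variance estimation algorithm of [2]. The rule for singular $\widehat R$ is our only addition.

**Algorithm 1**

1. For each triplet of sources, solve the linear system $R(v)=S$ with $v$ supported in that triplet. The real solution exists and is unique, since the three vertices are not collinear.
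2. If any of these solutions have three positive entries, return one of them. In [2], the one with least $\ell_p$ norm is chosen.
3. Otherwise, return $v^{jk}$ for a pair minimizing $\rho_{jk}$ if $\widehat R$ is invertible, or $\det R(v^{jk})$ if it is not.

**Theorem 2.** *Under (H), and in particular for every invertible $\widehat R$, Algorithm 1 returns a global minimum of the criterion, however ties are broken.*

*Proof.* A vector returned at step 2 is optimal by Theorem 1(a). Suppose that step 3 is reached. We claim that some $v^{jk}$ is a global minimum. In case (b), this is part of Theorem 1. In case (a), some solution $v\in V$ is supported in a triplet. Since step 2 returned nothing, $v$ has exactly two nonzero entries $v_j,v_k$. Then $A_{jk}^{-1}SA_{jk}^{-T}=\operatorname{Diag}(v_j,v_k)$, so $v=v^{jk}$. This proves the claim. By (7), step 3 returns a best vector among the $v^{jk}$, which is therefore a global minimum. ∎

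Given the output $\hat v$, the sources are estimated as in [2] by the Wiener filter $\hat s=\operatorname{Diag}(\hat v)A^TR(\hat v)^{-1}x$. For $\hat v=v^{jk}$, this reduces to $A_{jk}^{-1}x$ on the selected pair and zero elsewhere.

The modified rule in step 3 makes precise the extension to singular covariances indicated in [2, footnote 1]. When $\det\widehat R=0$, equation (7) gives $\rho_{jk}=1$ for every pair, so the SSDP itself can no longer distinguish between them.

## 5 Conclusion

For stereo instantaneous mixtures with known, distinct source directions, the global optimality of the algorithm of [2] follows from identity (5) and from the fact that a point outside a convex polygon lies beyond one of its sides. Because the argument exhibits the minimum, it needs no stationarity conditions, no null space elimination and no separate existence proof. It also shows that the optimal pair is unique and adjacent whenever no exact fit exists. Both the sign of $P_{12}$ in Lemma 1 and the linearity of the adjugate rely on having two channels. We make no claim for more channels or for complex mixing matrices.
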